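# Sharp limits for interchange heuristics and enumeration on random strongly correlated knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pisinger solves random Strongly Correlated Knapsack Problems by bounding the number of chosen items and then interchanging one pair of items so that the resulting upper bound is attained. We determine how far this approach extends when more interchanges are allowed. The \(n\) weights are independent and uniform in \([1,R]\) with \(R/n\to\infty\), and the capacity is uniform between zero and their sum.

For fixed \(q\), the threshold for \(q\) interchanges is at \(R\) of order \(n^{2q}\), and we find the limiting success probability. For every growing \(q\) we find the sharp threshold for \(\ln R\), which is given by a dilogarithm. If \(r\) is the residual capacity and \(N\approx nr/R\), this threshold stops growing at \((\sqrt6\ln2/\pi)\sqrt N\) interchanges. Its final value is \(\pi\sqrt{2N/3}\), and with unrestricted interchanges it has Gaussian fluctuations of order \(N^{1/4}\).

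When \(\ln R\) exceeds the final threshold by a constant factor, variable branching with LP bounds, the cardinality cut and dominance needs \(\exp((1-o(1))\pi\sqrt{2N/3})\) nodes with high probability. For superpolynomial \(R\), the smallest read-once decision diagram for the solutions of maximum cardinality has size \(\min\{R,\exp(\pi\sqrt{N/6})\}^{1+o(1)}\) with high probability.

*Keywords:* Knapsack Problem; Interchange heuristic; Probabilistic analysis; Dynamic Programming; Lower bound

## 1. Introduction

In a Strongly Correlated Knapsack Problem every profit exceeds the corresponding weight by the same constant. Pisinger [16] showed that random instances of this type are easy when the weights are moderate. A cardinality cut gives an upper bound, and one interchange applied to the greedy solution usually attains it. The remaining instances are handled by dynamic programming, in time proportional to the residual capacity. Cardinality bounds were then built into general algorithms [15], and strongly correlated instances remain a benchmark for current solvers [8].

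One interchange cannot suffice when the weight range \(R\) is large. We ask how many interchanges are then needed, when no number of them is enough, and what an exact algorithm must pay beyond that point.

The closest earlier results concern number partitioning. Borgs, Chayes and Pittel [4] located the threshold for perfect partitions at \(\log_2R\approx n\). Borgs, Chayes, Mertens and Pittel [3] added a cardinality constraint and found a perfect, a hard and a sorted phase, with \(\ln R\) proportional to \(n\). Our problem lies on the boundary of their sorted phase, where that scale does not resolve the transition, and we also control the distance from the greedy solution. Chvátal [7] proved exponential lower bounds for branching with bounds and dominance on random Subset-sum Problems. For uncorrelated instances, Dey, Dubey and Molinaro [9] proved that polynomial trees suffice.

Section 2 describes the random model. Section 3 treats a fixed number of interchanges, without the independence assumption behind [16, Theorem 6]. Section 4 counts the solutions within a growing number of interchanges, and Section 5 derives the main theorem from this count. Section 6 gives lower bounds, with matching exponents, for enumeration and dynamic programming. Inverse strongly correlated problems are considered in Section 7.

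## 2. Random strongly correlated problems

For an integer \(k\ge1\) the problem is
\[
z^*=\max\Big\{\sum_{j=1}^n(w_j+k)x_j:\ \sum_{j=1}^nw_jx_j\le c,\ x\in\{0,1\}^n\Big\}. \tag{1}
\]
Pack the items in order of nondecreasing weight, and let the \(b\)th be the first that does not fit. This is the *break item*, and we denote its weight by \(v\). The \(b-1\) packed items form the *break solution*, which leaves a residual capacity \(r<v\). Every feasible solution satisfies
\[
\sum_jx_j\le b-1, \tag{2}
\]
so \(u=c+k(b-1)\) is an upper bound on \(z^*\).

Call a feasible solution *full* if it has \(b-1\) items, and call its unused capacity its *slack*. Let \(g_q\) be the least slack of a full solution obtainable from the break solution by at most \(q\) interchanges, and put \(g=g_n\). Then \(z^*=u\) if and only if \(g=0\), and \(z^*=u-g\) whenever \(k\ge g\). The 2-optimal heuristic of [16] computes \(g_1\). The number of interchanges needed to attain the bound is
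\[
Q=\min\{q:g_q=0\},
\]
with \(Q=\infty\) if \(g>0\).

The weights are independent and uniform in \(\{1,\dots,R\}\), where \(R/n\to\infty\). Given their sum \(W\), the capacity is uniform in \(\{0,\dots,W-1\}\). This corresponds to the experiments in [16], where the capacities are spread evenly over this range. We write *whp* for "with probability tending to one".

**Theorem 1.** *Up to total variation distance \(O(n^{-1/2})\), the pair \((v,r)\) is uniform on \(\{0\le r<v\le R\}\), and the other \(n-1\) weights are uniform, mutually independent, and independent of \((v,r)\).*

**Proof.** Label the items before sorting and break ties by label. Given the weights, the capacities correspond bijectively to pairs \((j,r)\), where \(j\) labels the break item and \(0\le r<w_j\). A triple \((w,j,r)\) thus has probability \(R^{-n}/W\). In the stated model, with \(j\) uniform, it has probability \(R^{-n}/\mathbb EW\). The distance is \(\frac12\mathbb E|1-W/\mathbb EW|=O(n^{-1/2})\). ∎

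We use this model from now on. The pair \((\rho,\lambda)=(r/R,v/R)\) is asymptotically uniform on the triangle \(0<\rho<\lambda<1\).

Call item \(j\) *light* if \(w_j<v\) and *heavy* otherwise. Whp no other item ties with the break item, so the light items form the break solution. Put \(\delta_j=|w_j-v|\) and \(\delta(S)=\sum_{j\in S}\delta_j\). We identify a solution with the set \(S\) on which it differs from the break solution. It is full exactly when \(S\) has equally many light and heavy items and \(\delta(S)\le r\). It then uses \(|S|/2\) interchanges and has slack \(r-\delta(S)\).

## 3. A fixed number of interchanges

Write \(t_+=\max\{t,0\}\) and
\[
f_q(\rho,\lambda)=\frac1{(2q-1)!}\sum_{i=0}^q(-1)^i\binom qi\big(\rho-i(1-\lambda)\big)_+^{2q-1}.
\]

**Theorem 2.** *Let \(q\) be fixed and \(R/n^{2q}\to\kappa\in[0,\infty]\). Then*
\[
\Pr(Q\le q)\to2\iint_{0<\rho<\lambda<1}\Big(1-\exp\Big(-\frac{f_q(\rho,\lambda)}{\kappa\,(q!)^2}\Big)\Big)\,d\rho\,d\lambda,
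\]
*where the limit is 1 for \(\kappa=0\) and 0 for \(\kappa=\infty\). For \(q=1\) it equals*
\[
1-4\kappa+8\kappa^2\big(1-e^{-1/(2\kappa)}\big). \tag{3}
\]

**Proof.** Condition on \((\rho,\lambda)\) in a compact subset of the open triangle. For disjoint \(q\)-sets \(A,B\) avoiding the break item, consider the event that \(A\) is light, \(B\) is heavy and \(\delta(A\cup B)=r\).

Since \(r<v\), only the upper limits \(\delta_j\le R-v\) for \(j\in B\) restrict the solutions of this equation. Inclusion–exclusion on these limits shows that the event has probability \((f_q+o(1))/R\). Here \(f_q>0\), as it is the volume of a polytope with nonempty interior. The number \(X\) of events that occur therefore has mean \(\mu\sim f_qn^{2q}/((q!)^2R)\).

Distinct events with the same set \(A\cup B\) exclude each other. If the sets differ, each event involves an item absent from the other, and it determines the weight of that item from the remaining weights. Both events then occur with probability at most \(R^{-2}\). There are \(O(n^{4q-1})\) pairs of overlapping events, and each event is independent of the family of events disjoint from it.

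If \(\kappa=0\), then \(\operatorname{Var}X\le\mu+O(\mu^2/n)\) gives \(X>0\) whp. Suppose \(\kappa>0\). By the Chen–Stein theorem [1], \(|\Pr(X=0)-e^{-\mu}|\) is at most the sum of \(\Pr(E)\Pr(E')\) over overlapping pairs plus the sum of \(\Pr(E\cap E')\) over distinct overlapping pairs. Both sums are \(O(n^{4q-1}/R^2)=o(1)\). Solutions that use the break item or fewer interchanges involve at most \(2q-1\) random weights, and contribute \(O(n^{2q-1}/R)=o(1)\). Integration gives the limit.

Finally, \(f_1=\min\{\rho,1-\lambda\}\) exceeds \(y\le\frac12\) with limiting probability \((1-2y)^2\). The limit for \(q=1\) is thus \(\int_0^{1/2}\kappa^{-1}e^{-y/\kappa}(1-2y)^2dy\), which is (3). ∎

Table 1 shows that (3) is already accurate for small instances.

**Table 1.** Success of one interchange in per cent: formula (3) with \(\kappa=R/n^2\), and the frequencies measured in [16, Table 2].

| \(n\) | \(R=1000\), formula | measured | \(R=10\,000\), formula | measured |
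|---|---|---|---|---|
| 30 | 13.5 | 16.4 | 1.5 | 2.0 |
| 100 | 67.9 | 68.9 | 14.8 | 13.9 |
| 300 | 95.7 | 95.8 | 65.3 | 64.7 |
| 1000 | 99.6 | 99.6 | 96.1 | 96.7 |

## 4. Counting the solutions

In Sections 4–6 we assume \(R\ge n^2\), since smaller ranges are covered by Theorem 2. Put
\[
M=\lfloor R/n\rfloor,\qquad N=\lfloor r/M\rfloor=\rho n+O(1).
\]
Divide the weight range into *cells* \(v+iM+\{0,\dots,M-1\}\), \(i\in\mathbb Z\), truncated at its two ends. An item \(j\) in cell \(i\) has *level* \(a_j=i\) if \(i\ge0\), and \(a_j=-i-1\) otherwise. Writing \(a(S)=\sum_{j\in S}a_j\), we have
\[
M\,a(S)\le\delta(S)\le M\,(a(S)+|S|). \tag{4}
\]

Fix \(\varepsilon>0\) and condition on values of \(v\) and \(N\) with
\[
N\ge\varepsilon n,\qquad (N+1)M\le v\le(1-\varepsilon)R. \tag{5}
\]
These conditions fail with probability \(O(\varepsilon)+o(1)\), so it suffices to prove our results uniformly under (5). Constants in \(O(\cdot)\) and \(\asymp\) may depend on \(\varepsilon\). Under (5), \(r\) is uniform on \(M\) consecutive values, independently of the other weights, and no cell of level below \(\varepsilon n/2\) is truncated. We let \(q\to\infty\), and allow \(q\) to depend on \(N\).

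Define
\[
G(\xi)=\int_0^\infty\ln(1+\xi e^{-y})\,dy=-\mathrm{Li}_2(-\xi),\qquad
\Phi(N,q)=\min_{0<\xi\le1}\Big\{\sqrt{8NG(\xi)}-2q\ln\xi\Big\}. \tag{6}
\]
We have \(G'(\xi)=\ln(1+\xi)/\xi\), \(G(1)=\pi^2/12\), and \(\xi/2\le\ln(1+\xi)\le G(\xi)\le\xi\).

The expression minimized in (6) has derivative \(2(\sqrt N\psi(\xi)-q)/\xi\), where \(\psi(\xi)=\ln(1+\xi)/\sqrt{2G(\xi)}\). The function \(\psi\) increases from 0, because \(2\xi G(\xi)>(1+\xi)\ln^2(1+\xi)\). Put
\[
q^*=\psi(1)\sqrt N=\frac{\sqrt6\ln2}{\pi}\sqrt N,\qquad s=\min\{q,q^*\}.
\]
From now on \(\xi\) denotes the minimizer, which solves \(\sqrt N\psi(\xi)=s\), and \(\theta=\sqrt{2G(\xi)/N}\). Then \(q\ln\xi=s\ln\xi\), and
\[
\frac{\ln(1+\xi)}\theta=s,\qquad \frac{2G(\xi)}\theta=\theta N,\qquad \Phi=2\theta N-2s\ln\xi, \tag{7}
\]
\[
\xi\asymp s^2/n,\qquad\theta\asymp s/n,\qquad\Phi\asymp s\,(1+\ln(1/\xi)). \tag{8}
\]
The ratio \(\Phi/\sqrt N\) is a continuous function of \(q/\sqrt N\), strictly increasing until \(q=q^*\). At the two ends,
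\[
\Phi(N,q)=\begin{cases}2q\big(\ln\frac N{2q^2}+2+o(1)\big),&q=o(\sqrt N),\\[2pt] \pi\sqrt{2N/3},&q\ge q^*.\end{cases} \tag{9}
\]

These constants come from integer partitions. For equally spaced weights, a solution with \(q\) interchanges is a partition whose Durfee square has side \(q\). The last line of (9) is the Hardy–Ramanujan exponent [11], and \(q^*\) is the typical side of that square [6].

For the actual weights the relevant quantity is
\[
F=\theta N-2q\ln\xi+\sum_{j=1}^n\ln(1+\xi e^{-\theta a_j}).
\]
Our error term is \(\Lambda=s^{2/5}\ln n\). Considering \(s\le n^{1/4}\) and \(s>n^{1/4}\) separately in (8) gives \(\ln n\ll\Lambda\ll\Phi\).

**Theorem 3.** *Whp \(F=(1+o(1))\Phi(N,q)\). For \(q=n\),*
\[
\frac{F-\pi\sqrt{2N/3}}{N^{1/4}}
\]
*converges in distribution to a normal variable with mean 0 and variance \(\sigma^2=\sqrt6\,\zeta(3)/(2\pi)\).*

**Proof.** Let \(f\) satisfy \(|f(y)|+|f'(y)|=O(\xi e^{-y/2})\). Take \(n'\) prescribed items other than the break item, and let \(Y\) be the sum of \(f(\theta a_j)\) over the light ones. An untruncated cell has probability \(M/R=(1+O(1/n))/n\). Levels of at least \(\varepsilon n/2\) contribute \(O(se^{-\Omega(s)})\) to the expectation. Comparing sums with integrals gives
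\[
\mathbb EY=\frac{n'}{n\theta}\int_0^\infty f(y)\,dy+O(1),\qquad \operatorname{Var}Y=O(\xi^2/\theta)=O(s). \tag{10}
\]
The same holds for the heavy items, and also if only levels below \(\varepsilon n/2\) are included.

With \(f(y)=\ln(1+\xi e^{-y})\), (7) and (10) give \(\mathbb EF=\Phi+O(1)\) and \(\operatorname{Var}F=O(s)\). This proves the first claim.

For \(q=n\) we have \(\xi=1\) and \(\theta=\pi/\sqrt{6N}\). The summands of \(F\) are independent and bounded, and their squared means add up to \(O(1)\). Applying (10) to \(f^2\) gives
\[
\operatorname{Var}F=\frac2\theta\int_0^1\frac{\ln^2(1+t)}t\,dt+O(1)=\frac{\zeta(3)}{2\theta}+O(1).
\]
Lindeberg's theorem completes the proof. ∎

As in the study of random partitions [10], we count sets by selecting items independently. Let
\[
p_j=\frac{\xi e^{-\theta a_j}}{1+\xi e^{-\theta a_j}},\qquad P_J(S)=\prod_{j\in S}p_j\prod_{j\in J\setminus S}(1-p_j)\quad(S\subseteq J).
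\]
By (4), every full solution with at most \(q\) interchanges belongs to
\[
\mathcal A=\{S:|S|\le2q,\ a(S)\le N\}.
\]
The definition of \(F\) gives
\[
P_{\{1,\dots,n\}}(S)\ge e^{-F}\ \text{ for } S\in\mathcal A,\qquad\text{and hence}\qquad|\mathcal A|\le e^F. \tag{11}
\]

For a matching lower bound, put
\[
\Delta=s^{3/8},\qquad m=\lceil n\Delta/s\rceil,\qquad \ell=\lfloor s\rfloor-1.
\]
Since \(s=O(\sqrt n)\), we have \(s\ll m\ll n\), \(m=\Omega(n^{11/16})\) and \(\theta m\asymp\Delta\).

*Reserve* \(2m\) items other than the break item, chosen by label. Call an item *eligible* if it is not reserved, is not the break item, and has level below \(\varepsilon n/2\). Let \(\mathcal F\) consist of the sets \(S\) with \(\ell\) light and \(\ell\) heavy eligible items and \(a(S)\le N-2m\). This family depends only on the cells of the unreserved items.

**Theorem 4.** *Whp \(|\mathcal F|\ge e^{F-\Lambda/2}\).*

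**Proof.** Let \(U\) be the set of light eligible items. Given their levels, draw \(T\subseteq U\) with law \(P_U\) and consider the vector \((|T|,\theta a(T))\). By (7) and (10), whp its mean is within \(\sqrt{s\ln\ln s}\) of \((s,\theta N/2)\).

Write \(y_j=\theta a_j\). Then \(\frac14\xi e^{-y_j}\le p_j(1-p_j)\le\xi e^{-y_j}\), and (10) gives whp
\[
\sum_{j\in U}\xi e^{-y_j}y_j^i=(i!+o(1))\,\xi/\theta,\qquad i=0,1,2,3.
\]
The matrix with rows \((1,1)\) and \((1,2)\) is positive definite. Hence both eigenvalues of the covariance matrix \(V\) of our vector are of order \(s\). The third absolute moments of its centered summands add up to \(O(s)\).

Bentkus [2] proved that a sum of independent centered vectors \(X_j\in\mathbb R^2\) with total covariance \(V\) gives every convex set the corresponding Gaussian probability, up to an error \(O(\sum_j\mathbb E|V^{-1/2}X_j|^3)\). Here the error is \(O(s^{-1/2})\). The conditions
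\[
\ell\le|T|\le\ell+\Delta,\qquad N/2-2m\le a(T)\le N/2-m \tag{12}
\]
place our vector in a rectangle of area \(\asymp\Delta^2\), at distance \(O(\sqrt{s\ln\ln s})\) from the mean. The Gaussian probability of this rectangle is at least \(s^{-1/4}(\ln s)^{-O(1)}\). Thus (12) has probability at least \(s^{-1/3}\).

Put \(\Pi_U=\prod_{j\in U}(1+\xi e^{-y_j})\). A single set satisfying (12) has probability at most \(\xi^\ell e^{-\theta N/2+2\theta m}/\Pi_U\). It contains an \(\ell\)-set of level sum at most \(N/2-m\), and each \(\ell\)-set lies in at most \((n+1)^\Delta\) sets satisfying (12). As \(\ln(1/\xi)=O(\ln n)\), the number of such \(\ell\)-sets is at least
\[
\Pi_U\exp\big(\theta N/2-s\ln\xi-O(\Delta\ln n)\big).
\]

Multiply this by the corresponding bound for the heavy items. The items that are not eligible contribute \(O(1+sm/n)=O(\Delta)\) to \(F\) in expectation, and so at most \(\Delta\ln n\) whp. Therefore \(\ln|\mathcal F|\ge F-O(\Delta\ln n)\ge F-\Lambda/2\). ∎

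## 5. Main theorem

We turn the count into solutions of small slack in two steps. The sums \(\delta(S)\) are well spread modulo \(M\), by the pairwise independence used by Impagliazzo and Naor [14]. One further interchange among the reserved items then reaches the capacity.

**Theorem 5.** *Let \(0\le\gamma<M\) be an integer, which may depend on \(v\), \(N\) and the cells of the unreserved items. Whp the number of full solutions with at most \(q\) interchanges and slack at most \(\gamma\) is at least*
\[
\frac12\Big\lfloor\frac{|\mathcal F|}{\lceil R/(\gamma+1)\rceil}\Big\rfloor .
\]

**Proof.** Condition on \(r\) and the cells of the unreserved items. Form as many disjoint subfamilies of \(\mathcal F\) of size \(\lceil R/(\gamma+1)\rceil\) as possible. We show that for each subfamily \(\mathcal F'\), with probability \(1-o(1)\) uniformly, some member extends by two reserved items to a solution of the required kind. Different subfamilies give different solutions, so Markov's inequality for the number of failing subfamilies then proves the theorem.

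The values \(\delta_j\bmod M\) of the eligible items are independent and uniform. Hence the sums \(\delta(S)\bmod M\), \(S\in\mathcal F'\), are uniform and pairwise independent. Let
\[
D=\{r-\delta(S)-i:\ S\in\mathcal F',\ 0\le i\le\gamma\}.
\]
The expected number of sets \(S\) that contribute a given residue to \(D\) is \(|\mathcal F'|(\gamma+1)/M\ge n\). By Chebyshev's inequality the residue is missed with probability at most \(1/n\). Thus \(|D|\ge M/2\) with probability at least \(1-2/n\). Moreover, (4) and \(m\ge2\ell+1\) give \(D\subseteq[mM,r]\).

Fix such a set \(D\), and split the reserved items into two groups of \(m\). Let \(X\) count the pairs \((i,h)\), with \(i\) from the first group and \(h\) from the second, for which
\[
v\le w_i<v+mM,\qquad w_i-w_h\in D.
\]
For \(w_i\) in this interval and \(t\in D\) we have \(1\le w_i-t<v\). So a counted pair consists of a heavy and a light item, and each pair is counted with probability \(\alpha\beta\), where \(\alpha=mM/R\) and \(\beta=|D|/R\).

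Disjoint pairs are independent. Two pairs sharing one item are both counted with probability at most \(\alpha\beta^2\). Hence
\[
\Pr(X=0)\le\frac1{m^2\alpha\beta}+\frac2{m\alpha}=O\Big(\frac{n^2}{m^3}+\frac n{m^2}\Big)=o(1).
\]
A counted pair, together with the corresponding \(S\), has slack in \([0,\gamma]\) and uses \(\ell+1\le q\) interchanges. ∎

**Theorem 6.** *Let \(R\ge n^2\) and \(q\to\infty\). Whp*
\[
\lfloor Re^{-F-\Lambda}\rfloor\le g_q\le Re^{-F+\Lambda}. \tag{13}
\]
*In particular, for fixed \(\eta>0\) the following holds whp. If \(\ln R\le(1-\eta)\Phi(N,q)\), then \(q\) interchanges suffice to attain \(u\). If \(\ln R\ge(1+\eta)\Phi(N,q)\), then they do not.*

**Proof.** For the upper bound apply Theorem 5 with \(\gamma=\lfloor R/|\mathcal F|\rfloor\). By Theorems 3 and 4, whp \(\gamma<M\) and \(\gamma\le Re^{-F+\Lambda}\). Since \(\lceil R/(\gamma+1)\rceil\le|\mathcal F|\), there is a solution of slack at most \(\gamma\).

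For the lower bound condition on all weights and on \(N\), and let \(\gamma=\lfloor Re^{-F-\Lambda}\rfloor\). If \(g_q<\gamma\), then \(r\in\delta(S)+\{0,\dots,\gamma-1\}\) for some \(S\in\mathcal A\). As \(r\) is still uniform on \(M\) values, (11) bounds the probability of this by \(\gamma e^F/M=O(ne^{-\Lambda})=o(1)\).

The last assertions follow from Theorem 3 and \(\Lambda=o(\Phi)\). ∎

**Corollary 7.**

(a) *If \(\ln n\ll\ln R\ll\sqrt n\), then whp*
\[
Q=(1+o(1))\frac{\ln R}{4\ln(\sqrt n/\ln R)}.
\]

(b) *If \(\ln R\sim\tau\sqrt n\) with \(0<\tau<\infty\), then*
\[
\Pr(z^*=u)\to\Big(1-\frac{3\tau^2}{2\pi^2}\Big)_+^2 .
\]
*Whp either \(Q=\infty\), or \(Q\) is asymptotic to the solution \(q\le q^*\) of \(\Phi(N,q)=\ln R\).*

(c) *If \(\ln R\ge3\sqrt n\), then \(\big(\ln(R/g)-\pi\sqrt{2N/3}\big)/N^{1/4}\) is asymptotically normal with mean 0 and variance \(\sqrt6\,\zeta(3)/(2\pi)\).*

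**Proof.** For (a), let \(q\) be \(1\pm\eta\) times the stated value. Then \(q\to\infty\), and (9) gives \(\Phi\sim(1\pm\eta)\ln R\), so Theorem 6 applies.

For (b), take \(q=n\). Apart from an event of probability \(o(1)\), we have \(g=0\) exactly when \(\rho>3\tau^2/(2\pi^2)\), and \(\Pr(\rho>t)\to(1-t)_+^2\). The statement about \(Q\) follows as in (a), because \(\Phi/\sqrt N\) is continuous and strictly increasing in \(q/\sqrt N\) until \(q=q^*\).

For (c), note that \(3>\pi\sqrt{2/3}\). So (13) with \(q=n\) gives \(\ln(R/g)=F+O(n^{1/5}\ln n)\) whp, and Theorem 3 applies. ∎

## 6. Enumeration and dynamic programming

When \(g=0\), a solution attaining \(u\) proves its own optimality. We show that above the threshold, bounds and dominance save nothing in the leading exponent compared with listing all full solutions.

Our model follows Chvátal's recursive algorithms [7], with the cut (2) added and without his divisibility rule. An *enumeration tree* branches on a free variable at each inner node. A leaf that fixes the variables in \(J\) to the values \(y\) must be justified by one of two rules.

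* **Bound.** The LP relaxation of (1) with the cut (2) and \(x_J=y\) is infeasible or has value less than \(z^*+1\).
* **Dominance.** A different assignment to \(J\) has no greater weight and no smaller profit than \(y\).

The branching rule is arbitrary, and \(z^*\) may be known in advance. The first rule includes the LP bounds obtained by surrogate relaxation with (2).

Both proofs below use one observation. Only the two end cells can be truncated, so the probability that an item falls in a cell with fewer than \(M/n\) values is \(O(1/n)\). We may therefore assume that, given all cells,
\[
\text{the }\delta_j\text{ of the non-break items are independent, each uniform on at least }M/n\text{ values.} \tag{14}
\]

**Theorem 8.** *Fix \(\eta>0\). Whp, if \(\ln R\ge(1+\eta)\pi\sqrt{2N/3}\), then for every \(k\ge1\) every enumeration tree has at least \(\exp\big((1-o(1))\pi\sqrt{2N/3}\big)\) leaves.*

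**Proof.** Take \(q=n\), so that \(\Phi=\pi\sqrt{2N/3}\). Theorem 6 gives \(z^*\le u-1\). Let \(\gamma=\lfloor R/n^3\rfloor\). Whp any two weights differ by more than \(\gamma\). By Theorems 3–5 there are at least \(e^{(1-o(1))\Phi}\) full solutions of slack at most \(\gamma\).

Two distinct solutions with \(b-1\) items differ in some item other than the break item. By (11) and (14), given the cells, the expected number of pairs of full solutions of equal weight is at most
\[
e^{2F}n/M\le e^{(1-\eta+o(1))\Phi}.
\]
So whp there is a set \(\mathcal X\) of \(e^{(1-o(1))\Phi}\) full solutions of slack at most \(\gamma\), none of which shares its weight with another full solution.

Consider the leaf containing some \(x\in\mathcal X\). If it were dominated, we would obtain a feasible \(x'\ne x\) of no greater weight and no smaller profit. By (2) and \(k\ge1\), this \(x'\) would be full and have the same weight as \(x\), which is excluded.

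Hence the LP value of the leaf is less than \(u\). It follows that the leaf contains no vector with \(b-1\) items and weight above \(c\), since a convex combination of such a vector with \(x\) would have value \(u\).

Suppose the leaf contains two members \(x,x'\) of \(\mathcal X\), with \(x'\) the heavier. Some item chosen only by \(x'\) is heavier than some item chosen only by \(x\). Interchanging these two items in \(x\) gives a vector in the same leaf and adds more than \(\gamma\) to the weight. This exceeds \(c\), a contradiction. The tree therefore has at least \(|\mathcal X|\) leaves. ∎

The exponent is that of complete enumeration. A partial assignment extends to a full solution exactly when its lightest completion to \(b-1\) items is feasible. By (11), all full solutions can thus be listed with \(O(ne^F)\) nodes, and this solves (1) whenever \(k\ge g\).

Dynamic programming may merge states more freely than dominance does. The table of [16] for the full solutions has \(O(nr)\) entries, and we ask whether other states, or an adaptive order of the items, could reduce the factor \(r\).

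A *decision diagram* is an acyclic digraph with a source and a sink whose arcs carry assignments \(x_j=0\) or \(x_j=1\). Every source–sink path must assign each variable exactly once, and the vectors so obtained must be exactly the full solutions. The order of the variables may vary from path to path, and the diagram need not be deterministic.

**Theorem 9.** *Suppose \(\ln R/\ln n\to\infty\), and let \(H=\min\{\ln R,\ \pi\sqrt{N/6}\}\). Whp the least number of arcs in a decision diagram is \(e^{(1+o(1))H}\).*

The upper bound is the familiar square-root saving for threshold functions [12, 13]. The lower bound starts from the standard cut-and-paste argument [5], but cuts each path according to the probabilities \(P_J\) rather than the number of variables.

**Proof.** *Upper bound.* Use a fixed order of the items. Recording the number and weight of the chosen items gives \(n^{O(1)}R=R^{1+o(1)}\) arcs.

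Alternatively, let \(Z\) be the number of full solutions. Sort the prefixes of a given length and cardinality by weight. Their sets of completions to a full solution are nested, so the \(i\)th prefix has at most \(Z/i\) completions. At most \(2\sqrt Z\) different nonempty completion sets therefore occur. Merging prefixes with equal completion sets gives \(O(n^2\sqrt Z)\) arcs, and \(\ln Z\le(1+o(1))\pi\sqrt{2N/3}\) by (11) and Theorem 3.

*Lower bound.* Fix \(0<\eta<1/4\), and let \(q\) be least with \(\Phi(N,q)\ge2(1-\eta)H\). By (6) and (8), \(\Phi(N,1)\) and each increment of \(\Phi\) in \(q\) are \(O(\ln n)=o(H)\). Hence \(q\to\infty\), and whp
\[
F=(2-2\eta+o(1))H.
\]
Put \(\gamma=\lfloor Re^{-H}\rfloor\) and \(K=\lceil\sqrt H\rceil\). By Theorems 4 and 5, whp there is a set \(\mathcal X\subseteq\mathcal A\) of at least \(e^{(1-2\eta-o(1))H}\) full solutions of slack at most \(\gamma\).

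We claim that whp there are no sets \(S_0,\dots,S_K\subseteq J\), for any \(J\), with affinely independent incidence vectors and
\[
P_J(S_i)\ge e^{-F/2},\qquad|\delta(S_i)-\delta(S_0)|\le\gamma\qquad(0\le i\le K). \tag{15}
\]
Shrinking \(J\) increases \(P_J\), so we may take \(J=\bigcup_iS_i\). Condition on the cells. The number of tuples satisfying the first condition in (15) is at most
\[
e^{(K+1)F/2}\sum_{S_0,\dots,S_K}\prod_iP_{S_0\cup\dots\cup S_K}(S_i)
=e^{(K+1)F/2}\prod_j\big(2-(1-p_j)^{K+1}\big).
\]
The identity follows by summing over the membership pattern of each item separately.

The logarithm of the last product is at most \(\sum_j\min\{1,(K+1)\xi e^{-\theta a_j}\}\). By comparison with an integral and (8), this sum has expectation
\[
O\Big(1+\frac{\ln(1+K\xi)}\theta\Big)=O\Big(1+Ks\,\frac{\ln(1+K\xi)}{K\xi}\Big).
\]
If \(\xi\ge K^{-1/2}\), the last fraction tends to zero and \(s=O(H)\). Otherwise the fraction is at most 1, and \(s=o(H)\) by (8). In both cases the sum is \(o(KH)\) whp. There are then at most \(e^{(1-\eta+o(1))KH}\) tuples.

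For an affinely independent tuple, the \(K\) linear forms \(\delta(S_i)-\delta(S_0)\) have rank at least \(K-1\) in the non-break items. Choose a nonsingular minor of order \(K-1\), and fix the weights of the items outside its columns. The values of its \(K-1\) forms then determine the remaining weights. By (14), the second condition in (15) has probability at most
\[
\big((2\gamma+1)n/M\big)^{K-1}=e^{-(1-o(1))KH}.
\]
A union bound proves the claim.

Now take any decision diagram, and choose a path for each \(S\in\mathcal X\). Along this path multiply the factors \(p_j\) for \(j\in S\) and \(1-p_j\) for \(j\notin S\). Mark the first arc at which the product falls below \(e^{-F/2}\), or the last arc if there is no such arc. Let \(J\) and \(J'\) be the variables assigned strictly before and strictly after the marked arc. By (11),
\[
P_J(S\cap J)\ge e^{-F/2},\qquad P_{J'}(S\cap J')\ge e^{-F/2}.
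\]

Paths through a common arc can be spliced there, so \(J\) and \(J'\) depend only on the arc. If \(S\) and \(S'\) mark the same arc, then \((S'\cap J)\cup(S\setminus J)\) is a full solution. Since \(S\) has slack at most \(\gamma\), this gives \(\delta(S'\cap J)-\delta(S\cap J)\le\gamma\). The same holds with \(S\) and \(S'\) exchanged.

By the claim, the sets \(S\cap J\) belonging to one arc lie in an affine space of dimension less than \(K\). Such a space projects injectively onto fewer than \(K\) coordinates, so it contains at most \(2^K\) binary vectors. The same argument applies to \(J'\). Each arc is therefore marked by at most \(4^K=e^{o(H)}\) solutions, and the diagram has at least \(e^{(1-2\eta-o(1))H}\) arcs. Since \(\eta\) was arbitrary, the theorem follows. ∎

Theorem 9 concerns schemes that represent all full solutions. It does not restrict a heuristic that stops as soon as it attains \(u\).

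## 7. Inverse problems

When the profits are \(w_j-k\), the items are packed in order of nonincreasing weight. A solution better than the break solution then has at least \(b\) items, and hence value at most \(c-kb\) [16, Section 7].

Start from the \(b\) heaviest items, which exceed the capacity by \(r'=v-r\). A solution with \(b\) items attains the bound exactly when it differs from this set on a set \(S\) with equally many light and heavy items and \(\delta(S)=r'\).

The proof of Theorem 1 does not depend on the packing order, and the laws of \((v,r')\) and \((v,r)\) differ by \(O(1/R)\) in total variation. With the same weights and capacities, Theorem 2 and Corollary 7(a,b) therefore also describe when this bound can be attained with \(b\) items, and how many interchanges are needed.

## 8. Conclusion

A single interchange attains the cardinality bound for weight ranges up to order \(n^2\), and each of the next few interchanges gains another factor of order \(n^2\). The gain then diminishes according to (6), and it ends at about \(0.54\sqrt N\) interchanges. Beyond the corresponding range the bound is not attained. Enumeration with LP bounds and dominance then has the same exponent as listing all full solutions, and optimal merging of states in a decision diagram halves this exponent.

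The proofs use a uniformly random capacity, and we have not treated capacities that are a fixed fraction of the total weight. The lower bounds of Section 6 apply to the two models defined there. They leave open what can be gained from general cutting planes or lattice methods.
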